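\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\pf}{\pi^{\sf flat}}
\newcommand{\Mt}{M_{\sf tot}}
\newcommand{\Mh}{M_{\sf hvy}}

\title{Paris Metro Pricing Can Sustain Collusive Profits\\ in One-Shot Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Paris Metro Pricing (PMP), a provider divides its capacity into classes that differ only in price. It has long been argued that extra classes sharpen competition and lower profits. We show that they can have the opposite effect, and we determine how large that effect can be. We consider $n\ge2$ identical providers who compete once, with congestion given by a convex function of utilization whose derivative has bounded elasticity. For fixed $n$, the largest ratio over all markets between the profit in a symmetric pure equilibrium with $m$ classes and the profit under flat-rate competition is $(n/(n-1))^m$, up to factors polynomial in $m$. The lower bound uses finitely many user types. For linear congestion it holds even when all users value the service equally. When values may differ, for every $n$ there is a market in which a PMP equilibrium gives the providers the entire first-best surplus, although flat-rate competition gives them almost none of it. In another such market, a PMP equilibrium loses almost all of the social welfare that flat-rate competition delivers.
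\end{abstract}

\section{Introduction}\label{sec:intro}

A provider of cloud or network services can cut its capacity into isolated slices at little cost. Paris Metro Pricing (PMP) \cite{odlyzko} attaches a price to each slice and promises nothing about performance. Users sort themselves, and the dearer slices end up less crowded.

Chau, Wang and Chiu \cite{chau} asked when PMP yields more profit and more social welfare than a flat rate, and gave sufficient conditions for a monopolist. For competing providers the evidence is divided. Gibbens, Mason and Steinberg \cite{gibbens} analyzed a duopoly in which extra classes intensify price competition so much that neither provider adopts them. The numerical study in \cite{chau}, which lets users opt out, found that both duopolists can gain. These examples leave the general question open: {\em how much can PMP change profit and welfare in a competitive market?}

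In this article we show that PMP can remove the effect of competition altogether. The reason is that a class improves when its users leave. Suppose that a provider undercuts its rivals' economy class. That class empties and becomes both cheap and fast. It then draws premium users away from every provider, including the one that cut its price. The rivals thus retaliate without changing anything.

A rough count shows the strength of this effect. If $n$ providers share all classes equally, undercutting class $j$ wins the revenue of that class. It forfeits a $1/n$ share of the revenue of class $j$ and of all dearer classes. Each additional class can therefore multiply the sustainable revenue by
\[
\gamma\triangleq\frac{n}{n-1}.
\]
We prove that this is the exact rate for symmetric equilibria. All results are for $n\ge2$ identical providers and the regular congestion functions of Definition~\ref{def:reg}.
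\begin{enumerate}
\item For fixed $n$, some market has a symmetric pure equilibrium with at most $m$ classes whose profit is at least $\gamma^m/{\rm poly}(m)$ times that of {\em every} flat-rate equilibrium (Theorem~\ref{thm:lower}). A deviating provider may use any number of classes.
\item In no market does a symmetric pure equilibrium with $m$ classes gain more than a factor $\gamma^m\,{\rm poly}(n,m)$. For asymmetric pure equilibria with $m$ distinct prices, the bound is $\gamma^{O(m)}\,{\rm poly}(n,m)$ (Theorem~\ref{thm:upper}).
\item If users may differ in their values, there are markets in which a PMP equilibrium earns the full monopoly profit and flat-rate competition earns almost nothing. There are also markets in which a PMP equilibrium loses almost all welfare and every flat-rate equilibrium is almost efficient (Theorem~\ref{thm:welfare}).
\end{enumerate}

{\bf Outline}: Sec.~\ref{sec:relate} reviews earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:profit} treats provider profit and Sec.~\ref{sec:welfare} treats social welfare. The Appendix contains the proofs.

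\section{Background and Related Work}\label{sec:relate}

Odlyzko \cite{odlyzko} proposed PMP for the Internet. Chander and Leruth \cite{chander} had earlier studied a monopolist selling congestible products. The conditions in \cite{chau} depend on whether congestion rises or falls when usage and capacity are scaled together. Zou, Ma, Wang and Xu \cite{zou} later found the optimal menu of a single provider in a related model.

Under competition, \cite{gibbens} considers two providers, linear congestion, uniformly distributed users and no opt-out. Mandjes and Timmer \cite{mandjes} study two providers who may split their resources between two kinds of users. For single-class providers and identical users, Acemoglu and Ozdaglar \cite{acemoglu} show that pure equilibria retain $5/6$ of the optimal welfare if congestion is convex and vanishes at zero load. We know of no earlier bound on the profit gain from PMP under competition that covers all user populations and any number of providers and classes.

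The idea that a standing offer can punish a price cut automatically is familiar from price-matching clauses \cite{salop} and share auctions \cite{wilson}. In those settings a player submits a rule or a schedule. Here a provider posts only fixed prices and capacities, and congestion supplies the response. Stakes in one market can also restrain a firm in another, as in Judd's model of entry \cite{judd} and in repeated games with multimarket contact \cite{bernheim}. Our equilibrium proof describes a deviation by the utilities it gives to users, a standard device in nonlinear pricing \cite{mussa,champsaur}.

\section{Model and Notations}\label{sec:model}

\subsection{Utility and Service Classes}

A service class has a price $p\ge0$ and a capacity $C>0$. If a volume $Q$ of infinitesimal users joins it, its {\em load} is $\rho=Q/C$. A user with {\em value} $V$ and {\em sensitivity} $\theta$ then obtains the utility
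\begin{equation}
V-p-\theta\cdot K(Q,C),\qquad K(Q,C)=g(Q/C).
\end{equation}
We call $p+\theta g(\rho)$ the user's {\em cost}. Opting out gives utility zero.

A {\em market} is a finite measure $\mu$ on the types $(V,\theta)$, with compact support in $(0,\infty)^2$. Let $\bar V$ be the largest value. A class priced at $\bar V$ is always empty, so we restrict prices to $[0,\bar V]$. In \cite{gibbens,chau} all users have the same value and the sensitivities have a density. We also allow unequal values and atoms.

\subsection{Congestion Functions}

In the terminology of \cite{chau}, a function $g(Q/C)$ is indifferent between partitioning and multiplexing. Splitting a class therefore has no technical benefit or cost.

\begin{definition}[Regular congestion]\label{def:reg}
A convex, strictly increasing function $g$ on $[0,\infty)$ with $g(0)=0$ is regular of degree $d\ge1$ if it is differentiable and $g'(t\rho)\le t^{d-1}g'(\rho)$ for all $\rho>0$ and $t\ge1$.
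\end{definition}

Utilization-sensitive service, $g(\rho)=\rho$, is regular of degree $1$. This is the function used in \cite{gibbens} and in the basic duopoly of \cite{chau}. Every nonzero polynomial with nonnegative coefficients and no constant term is regular. Convexity and integration give, for $t\ge1$,
\begin{equation}\label{eq:reg}
\rho g'(\rho)/d\le g(\rho)\le\rho g'(\rho),\qquad t\,g(\rho)\le g(t\rho)\le t^d g(\rho).
\end{equation}
Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$.

\subsection{Equilibrium, Social Welfare and Provider Profit}

Given finitely many classes, a {\em user equilibrium} assigns almost every user to a best option. It exists, and its loads are unique and continuous in the prices (Lemma~\ref{lem:basic}).

There are $n\ge2$ providers, each with capacity $1$. They simultaneously choose {\em menus}, that is, finite lists of classes with total capacity $1$. A provider's profit is the payment it collects in the resulting user equilibrium.

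\begin{definition}[Provider equilibria]
A PMP equilibrium is a pure Nash equilibrium of this game. It is symmetric if all providers choose the same menu. It has $m$ prices if $m$ distinct prices occur in the menus taken together. A flat-rate equilibrium is a pure or mixed Nash equilibrium of the game in which every menu must consist of one class.
\end{definition}

Flat-rate equilibria exist by Glicksberg's theorem for continuous payoffs on compact strategy sets \cite{glicksberg}. We write $\pi$ for the total profit in a PMP equilibrium and $\pf$ for the expected total profit in a flat-rate equilibrium. Lemma~\ref{lem:secure} implies that $\pf>0$.

The {\em social welfare} is the integral of $V-\theta g(\rho)$ over the users who are served. The {\em first-best} welfare $S^*$ is its supremum over all divisions of the total capacity and all assignments of users. No monopolist owning all the capacity can earn more than $S^*$.

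\section{Provider Profit}\label{sec:profit}

\subsection{Viability of Price Ladders}

We begin with a family of equilibria. Each type has its own class and is just indifferent to the next cheaper one.

\begin{definition}[Ladder]\label{def:ladder}
Take loads $0<\rho_1<\dots<\rho_m$, and put $x_j\triangleq1/\rho_j$ and $\theta_j\triangleq1/(\rho_j^2g'(\rho_j))$. Define prices $p_j$ and costs $u_j$ by
\begin{equation}\label{eq:prices}
p_1=x_1+\frac{\theta_1g(\rho_1)}{2n-2},\qquad u_j=p_j+\theta_jg(\rho_j),\qquad p_{j+1}=u_j-\theta_jg(\rho_{j+1}).
\end{equation}
These data form a ladder if $p_j\ge x_j$ for all $j$. Its volumes $M_j$ are determined by
\begin{equation}\label{eq:masses}
M_{j+1}\,p_{j+1}=\gamma\,\tilde M_j\,(u_j-p_{j+1}),\qquad \sum_j M_jx_j=n,
\end{equation}
where $\tilde M_1\triangleq M_1/(2n)$ and $\tilde M_j\triangleq M_j$ for $j\ge2$. Type $j$ has volume $M_j$, sensitivity $\theta_j$ and a value $V_j$. The ladder menu offers capacity $M_jx_j/n$ at price $p_j$, for each $j$.
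\end{definition}

\begin{theorem}\label{thm:ladder}
Let $g$ be regular. It is a PMP equilibrium for all providers to offer the ladder menu, with type $j$ buying at price $p_j$, in each of the following markets.
\begin{enumerate}
\item[(a)] The values are $V_j=u_j$.
\item[(b)] The values are $V_j=u_j$, $m\ge2$, and there are additional users of sensitivity $\theta_m$ and values at most $u_m/2$. For each $v>0$, the additional users with value at least $v$ have volume at most $M_mu_m/(2v)$.
\item[(c)] We have $g(\rho)=\rho$, $m\ge2$ and $p_m>\gamma x_m$. The volume $M_m$ is divided by $1-\gamma x_m/p_m$ before the volumes are normalized. The values are any numbers $V_j\ge u_j$, for instance the common value $u_1$.
\end{enumerate}
\end{theorem}

The quantity $x_j=\theta_j\rho_jg'(\rho_j)$ is the congestion cost that a user of class $j$ imposes on the others. Hence $A_j\triangleq p_j/x_j$ is the ratio of price to marginal cost.

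\begin{example}
Take a duopoly with $g(\rho)=\rho$ and $\rho_1=1$, and choose the loads so that $p_{j+1}=u_j/2$. The prices are $\frac32,\frac54,\frac{41}{40},\dots$, and the volumes are proportional to $1,\frac12,1,2,4,\dots$. The markups satisfy $A_1=\frac32$ and $A_{j+1}=(A_j+1)^2/4$, so they grow without bound. The eleventh class sells at more than ten times marginal cost, and neither provider gains by undercutting it.
\end{example}

\subsection{Gain over Flat-Rate Competition}

In a suitable ladder, nearly all revenue comes from users who would hardly notice congestion in a large class. Flat-rate providers compete this revenue away.

\begin{theorem}\label{thm:lower}
Let $g$ be regular, $n\ge2$ and $m\ge1$. There is a market with finitely many types and a symmetric PMP equilibrium with at most $m$ prices such that, for every flat-rate equilibrium,
\begin{equation}
\pi\ \ge\ e^{-O(n)}\,(nm)^{-O(1)}\,\gamma^m\,\pf .
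\end{equation}
For $g(\rho)=\rho$, the factor $e^{-O(n)}$ can be omitted and all users can be given the same value.
\end{theorem}

The converse needs no assumption on the distribution of types.

\begin{theorem}\label{thm:upper}
Let $g$ be regular of degree $d$. In every market, every PMP equilibrium with at most $m$ prices and every flat-rate equilibrium satisfy
\begin{equation}
\pi\le(nm)^{O(1)}\,\gamma^{(d+1)m}\,\pf .
\end{equation}
If the PMP equilibrium is symmetric, then
\begin{equation}
\pi\le(nm)^{O(1)}\,\gamma^{m}\,\pf .
\end{equation}
\end{theorem}

The two theorems together give the rate.

\begin{corollary}
Let $G(n,m)$ be the supremum of $\pi/\pf$ over markets, flat-rate equilibria, and symmetric PMP equilibria with at most $m$ prices. For every regular $g$ and every $n\ge2$,
\[
\lim_{m\to\infty}G(n,m)^{1/m}=\frac{n}{n-1}.
\]
\end{corollary}

{\bf Ramification}: The rate is the same for all regular congestion functions. Since $\gamma^m=e^{\Theta(m/n)}$, the exponent is governed by the ratio of prices to providers. With $O(n\log n)$ prices the gain is at most polynomial in $n$. With no limit on the number of prices, no fixed number of competitors bounds it.

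\section{Social Welfare}\label{sec:welfare}

In market (a) of Theorem~\ref{thm:ladder} the allocation is efficient, and PMP transfers surplus from users to providers. In market (b) the additional users are left out. They would need very little capacity, but an offer that attracts them would also drain the lowest class of the ladder.

\begin{theorem}\label{thm:welfare}
Let $g$ be regular, $n\ge2$ and $\varepsilon>0$. There are two markets, with finitely many types and unequal values, in which every flat-rate equilibrium has expected welfare at least $(1-\varepsilon)S^*$ and profit $\pf\le\varepsilon S^*$, and such that the following hold.
\begin{enumerate}
\item ({\em Full extraction}): The first market has a symmetric PMP equilibrium with $\pi=S^*$.
\item ({\em Welfare loss}): The second market has a symmetric PMP equilibrium with social welfare at most $\varepsilon S^*$.
\end{enumerate}
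\end{theorem}

{\bf Ramification}: For a monopolist, \cite{chau} obtains higher attainable profit and higher attainable welfare from the same sufficient conditions. Under competition the two criteria can conflict to an arbitrary degree, even for utilization-sensitive service.

\section{Conclusion and Discussion}

Congestion links the classes of a PMP menu, so that revenue in the dearer classes deters price cuts in the cheaper ones. We have found the exact exponential rate at which this can raise profit in symmetric equilibria. The effect needs neither repeated play nor contracts that refer to a rival's price. It is consistent with the theorem of \cite{gibbens}, which concerns one distribution of users and an earlier commitment to the number of classes. It shows that the reason given there, that more classes mean lower profits, does not hold in general.

Our constructions exhibit particular equilibria in markets with finitely many types and a very wide range of sensitivities. The same markets may have other equilibria. We leave open whether the lower bound holds when the sensitivities have a density, and whether asymmetric equilibria can exceed the rate $\gamma$. Latency functions such as $1/(C-Q)$ are not covered.

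\section{Appendix}

Throughout, $\alpha\triangleq1/\gamma=1-1/n$.

\subsection{Properties of User Equilibrium}

\begin{lemma}\label{lem:basic}
Let $g$ be continuous and strictly increasing, with $g(0)=0$.
\begin{enumerate}
\item[(i)] A user equilibrium exists. Its loads are unique and continuous in the prices.
\item[(ii)] Classes with equal prices have equal loads. A dearer class has no larger load than a cheaper one, and its users are at least as sensitive.
\item[(iii)] Adding or enlarging classes raises the load of no old class. In particular, shrinking classes lowers no load.
\item[(iv)] Suppose that one class is added and each old class is kept or shrunk. Then the volume of the new class is at least the total volume lost by the old classes whose load falls.
\item[(v)] Suppose that the classes are changed, but the price of class $l$ and the set of dearer classes, with their prices and capacities, stay the same. If the load of $l$ is positive and does not fall, then the load of no dearer class falls.
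\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the standard potential \cite{beckmann}. Over measures $\mu_a\ge0$ with $\sum_a\mu_a\le\mu$ and total volumes $Q_a$, minimize
\[
\sum_a\Big(C_a\int_0^{Q_a/C_a}g(s)\,ds+\int\frac{p_a-V}{\theta}\,d\mu_a\Big).
\]
This is a continuous convex function on a weakly compact convex set. Its optimality conditions are the equilibrium conditions divided by $\theta$. The first term is strictly convex in $(Q_a)$, so the loads are unique. They are continuous by the maximum theorem.

(ii) A weakly dearer class with a larger load would be nonempty and strictly dominated. If $p_a>p_b$ and both classes are used, then $\rho_a<\rho_b$, and the number $(p_a-p_b)/(g(\rho_b)-g(\rho_a))$ separates the sensitivities of their users.

(iii) Suppose that some load rises, and let $\mathcal B$ be the set of old classes at which $g(\rho)$ rises most. A type that now has a best option in $\mathcal B$ formerly had all its best options in $\mathcal B$. So the volume in $\mathcal B$ has not risen, a contradiction.

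(iv) Let $\mathcal B$ be the set of old classes whose load falls. Their former users are strictly better off. These users are therefore now in $\mathcal B$ or in the new class.

(v) Otherwise let $\mathcal B$ be the set of dearer classes at which $g(\rho)$ falls most. A former user of $a\in\mathcal B$ now strictly prefers $a$ to opting out, to $l$, and to every dearer class outside $\mathcal B$. She is thus more sensitive than the present users of $l$. Like them, she weakly prefers $l$ to every class priced at most $p_l$. So $\mathcal B$ keeps all its users, a contradiction.
\end{proof}

By (ii), we may treat classes with equal prices as a single class.

\subsection{Proof for Theorem \ref{thm:ladder}}

\begin{proof}
The sensitivities $\theta_j$ decrease in $j$, and hence so do the $u_j$. At the loads $\rho_l$, the cost of class $l$ minus the cost of class $l+1$, for type $j$, is $(\theta_l-\theta_j)(g(\rho_{l+1})-g(\rho_l))$. So class $j$ is best for type $j$, and its cost is $u_j\le V_j$. The additional users in (b) opt out. The stated assignment is thus a user equilibrium. With $F_j\triangleq p_j-x_j\ge0$, each provider earns
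\[
\pi_0=1+\frac1n\sum_jM_jF_j .
\]
Now let one provider deviate to any menu and earn $\hat\pi$. The rivals' class $l$ has capacity $\alpha M_lx_l$. Write its new load as $r_l\rho_l$, so that its volume is $\alpha M_lr_l$. Let $v_j$ be the smaller of $V_j$ and the least cost now available to type $j$, and put $\delta_j\triangleq u_j-v_j$.

{\sf Step 1: A bound on the deviation profit.} By convexity and the choice of $\theta_j$, the function $\theta_jg(\rho)+1/\rho$ is minimized at $\rho_j$. Call its minimum $c_j$, and put $f_j\triangleq v_j-c_j=F_j-\delta_j$. A user of type $j$ in a class with price $p$ and load $\rho$ has $v_j=p+\theta_jg(\rho)$, so
\begin{equation}\label{eq:margin}
p-1/\rho\le f_j .
\end{equation}
An additional user who is served has cost $v_m$, so (\ref{eq:margin}) holds for her with $j=m$.

The sum of the left side of (\ref{eq:margin}) over the deviator's users is at least $\hat\pi-1$. A user of type $j$ who opts out has $f_j=V_j-c_j\ge0$. Hence
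\[
\hat\pi\le1+\sum_jM_jf_j+X-\sum_lY_l ,
\]
where $Y_l$ is the sum of $f$ over the users of the rivals' class $l$, and $X$ is $f_m$ times the volume of additional users who are served. Put $Z_l\triangleq\alpha M_lF_l-Y_l$. Then
\begin{equation}\label{eq:gain}
\hat\pi-\pi_0\le X+\sum_lZ_l-\sum_jM_j\delta_j .
\end{equation}
Applying (\ref{eq:margin}) to the rivals' class $l$ gives $Y_l\ge\alpha M_l(r_lp_l-x_l)$, which also holds when $r_l=0$. Thus
\begin{equation}\label{eq:Z}
Z_l\le\alpha M_lp_l(1-r_l).
\end{equation}
For $j\in\{l-1,l\}$ we have $u_j=p_l+\theta_jg(\rho_l)$, and type $j$ may join the rivals' class $l$. Therefore
\begin{equation}\label{eq:delta}
\theta_j\big(g(\rho_l)-g(r_l\rho_l)\big)\le\delta_j .
\end{equation}
It follows that
\begin{equation}\label{eq:chord}
(1-r_l)(u_j-p_l)\le\delta_j\qquad\mbox{for }j\in\{l-1,l\}.
\end{equation}
In case (c), this is (\ref{eq:delta}) itself. In cases (a) and (b), it follows from $g(r\rho)\le rg(\rho)$ if $r_l\le1$, and from $\delta_j\ge0$ if $r_l>1$.

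{\sf Step 2: Cases (a) and (b).} By (\ref{eq:masses}), (\ref{eq:Z}) and (\ref{eq:chord}),
\begin{equation}\label{eq:charge}
Z_l\le\tilde M_{l-1}\delta_{l-1}\qquad\mbox{for }l\ge2 .
\end{equation}
Consider the rivals' first class. A user of sensitivity $\theta_j$ in it has cost at most $u_j\le p_1+\theta_jg(\rho_1)$, so $r_1\le1$. Using $c_j\le\theta_jg(\rho_1)+x_1$, then $\theta_j\le\theta_1$ and (\ref{eq:delta}), we find that she has
\[
f_j\ge F_1-\theta_j\big(g(\rho_1)-g(r_1\rho_1)\big)\ge F_1-\delta_1 .
\]
Since $F_1=(u_1-p_1)/(2n-2)$, (\ref{eq:chord}) now gives
\begin{equation}\label{eq:top}
Z_1\le\alpha M_1\big((1-r_1)F_1+\delta_1\big)\le\alpha M_1\Big(\frac1{2n-2}+1\Big)\delta_1=(M_1-\tilde M_1)\delta_1 .
\end{equation}
Substituting in (\ref{eq:gain}) yields $\hat\pi-\pi_0\le X-\tilde M_m\delta_m$. If no additional user is served, then $X=0$ and we are done. Otherwise $v_m\le u_m/2$, and the assumption in (b) gives $X\le M_mu_m/2\le M_m\delta_m$.

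{\sf Step 3: Case (c).} Here $u_j-p_j=x_j$, $X=0$, and the $\delta_j$ may have either sign. Inequality (\ref{eq:charge}) still holds for $2\le l<m$. We also have
\[
\alpha M_1p_1=(M_1-\tilde M_1)x_1,\qquad \alpha M_mp_m=\tilde M_{m-1}(u_{m-1}-p_m)+M_mx_m .
\]
By (\ref{eq:Z}) and (\ref{eq:chord}), these identities give $Z_1\le(M_1-\tilde M_1)\delta_1$ and $Z_m\le\tilde M_{m-1}\delta_{m-1}+M_m\delta_m$. All terms in (\ref{eq:gain}) cancel, so $\hat\pi\le\pi_0$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}\label{app:lower}

We first bound the flat-rate profit by a Bertrand argument. Let $\Mt$ be the total volume of users, and fix $\xi>0$. Call a user {\em light} if $\theta g(\Mt)\le\xi$, and let $\Mh$ be the volume of the other users. A light user has congestion cost at most $\xi$ in any class of capacity $1$.

\begin{lemma}\label{lem:bertrand}
Every flat-rate equilibrium has $\pf\le n(3\bar V\Mh+6\xi\Mt)$.
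\end{lemma}

\begin{proof}
Let $\pi_i$ be the expected profit of provider $i$. By continuity, every price in its support earns $\pi_i$. Let $\Lambda(q)$ be the volume of light users with value at least $q-\xi$. Let $P_i(q)$ be the probability that all rivals of $i$ charge at least $q-\xi$. In that event, the price $q-3\xi$ attracts all these users. Hence
\begin{equation}\label{eq:undercut}
q\Lambda(q)P_i(q)\le\pi_i+3\xi\Mt ,
\end{equation}
which is trivial if $q<3\xi$. Outside that event, the price $q$ attracts no light user.

Let $q$ be the highest price in any support, and let it belong to the support of $i$. At this price $i$ has the smallest load, so it serves at most half of all users who are served. Thus $\pi_i\le\bar V\Mh+q\Lambda(q)P_i(q)/2$. By (\ref{eq:undercut}), $\pi_i\le2\bar V\Mh+3\xi\Mt$.

For another provider $l$, let $q$ be the lowest price in its support. Then $P_l(q)\le P_i(q)$, so
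\[
\pi_l\le\bar V\Mh+q\Lambda(q)P_i(q)\le\bar V\Mh+\pi_i+3\xi\Mt .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A ladder with one type has a common value and $\pi/\pf\ge p_1/u_1\ge1/2$. This proves the theorem whenever $\gamma^m\le(nm)^{O(1)}$, and in particular for $m=1$. Let $m\ge2$, and put
\[
W\triangleq(4m)^m,\qquad B\triangleq2(nW)^d .
\]
For $g(\rho)=\rho$ we take $d=1$.

{\sf Step 1: Choice of the loads.} Start from $\rho_1=1$. By (\ref{eq:reg}), $x_j/d\le\theta_jg(\rho_j)\le x_j$. Hence $1+1/(2dn)\le A_1=p_1\le3/2$ and $u_1\le5/2$. We choose $\rho_{j+1}=t_j\rho_j$ with $t_j>1$, and write $R_j\triangleq(u_j-p_{j+1})/p_{j+1}$. Then
\begin{equation}\label{eq:R}
p_{j+1}=\frac{u_j}{1+R_j},\qquad M_{j+1}=\gamma R_j\tilde M_j .
\end{equation}
Regularity gives
\begin{equation}\label{eq:step}
u_j-p_{j+1}\le x_jt_j^d,\qquad p_j-p_{j+1}\le x_j(t_j^d-1)/d .
\end{equation}
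There are three phases. In each of them $A_j$ is nondecreasing, so we obtain a ladder.

{\em Phase I.} While $A_j<16^d$, take $t_j^d=(dA_j+1)/(d+1)$. By (\ref{eq:step}), $p_{j+1}\ge x_jt_j^d$. Consequently
\[
A_{j+1}\ge t_j^{d+1},\qquad \frac1{d\,16^d}\le R_j\le1,
\]
and $R_j=1$ if $g(\rho)=\rho$. Put $w_j\triangleq1-1/A_j$. Taylor's formula for $(1+y)^{1+1/d}$ at $y=t_j^d-1$, and the bound $t_j^d\ge(A_j+1)/2$, give
\[
A_{j+1}-1\ge(A_j-1)\Big(1+\frac{w_j}{4d}\Big),\qquad \frac{p_{j+1}}{p_j}\ge1-\frac{w_j}2\ge e^{-w_j}.
\]
While $A_j\le2$, the quantity $1/(A_j-1)$ falls by at least $1/(9d)$ per step. After that, $A_j-1$ grows by a factor of at least $1+1/(8d)$ per step. So the phase has $O(n)$ steps. The first inequality also gives $\sum w_j=O(\log n)$ over the phase. The price therefore falls by a factor of at most $n^{O(1)}$.

{\em Phases II and III.} From now on we prescribe $R_j\ge1$. This determines a unique $t_j>1$, because $g$ is unbounded and $u_jR_j/(1+R_j)\ge p_j/2>x_j\ge\theta_jg(\rho_j)$. By (\ref{eq:step}), $t_j^d\ge A_j/2$, and so
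\[
A_{j+1}\ge\frac{A_j\,(A_j/2)^{1/d}}{1+R_j}.
\]
While $A_j<B$, take $R_j=1$. Then $A_{j+1}\ge A_j^{1+1/(2d)}$. This second phase has $O(\log\log B)=O(\log(nm))$ steps, and each step at most halves the price. Let $L$ be the first index with $A_L\ge B$. For $j\ge L$, take $R_j=m$. Since $B\ge2(m+1)^d$, we have $A_{j+1}\ge A_j$ in this third phase.

We have shown that $L=O(n+\log(nm))$ and $p_L\ge(nm)^{-O(1)}$. As $\gamma\le2$ and $\gamma^n\le4$, it follows that $\gamma^L\le(nm)^{O(1)}$. By the first paragraph we may therefore assume $m>L$.

Stop the ladder at class $m$ and use market (a) of Theorem~\ref{thm:ladder}. For $g(\rho)=\rho$, use market (c) with the common value $u_1$ instead. Since $A_m\ge4$, this multiplies $M_m/M_1$ by a factor between $1$ and $2$.

{\sf Step 2: Profit under PMP.} Let $\kappa$ be the product of the $R_j$ in Phase I. Then $\kappa\ge e^{-O(n)}$, with $\kappa=1$ for $g(\rho)=\rho$, and $M_L=\kappa\gamma^{L-1}M_1/(2n)$. For $j\ge L$, (\ref{eq:R}) gives
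\begin{equation}\label{eq:growth}
M_{j+1}p_{j+1}\ge\gamma\,\frac{m}{m+1}\,M_jp_j .
\end{equation}
Since $(m/(m+1))^m\ge1/e$, we obtain
\begin{equation}\label{eq:big}
\pi\ge M_mp_m\ge\kappa\,(nm)^{-O(1)}\gamma^mM_1 .
\end{equation}

{\sf Step 3: Profit under flat rates.} We have $M_j\le(2m)^{j-1}M_1$, apart from the factor for $M_m$ in market (c), and $M_1\le n$. So $\Mt\le WM_1\le nW$. Take $\xi=1/(nW)$. For $j\ge L$ we have $\rho_j=A_j/p_j\ge B/2\ge nW$. Convexity gives $\theta_jg(\Mt)\le\Mt/\rho_j^2\le\xi$, so these types are light. Hence
\begin{equation}\label{eq:small}
\Mh\le\sum_{j<L}M_j\le L\gamma^LM_1\le(nm)^{O(1)}M_1,\qquad \xi\Mt\le M_1 .
\end{equation}
Lemma~\ref{lem:bertrand} gives $\pf\le(nm)^{O(1)}M_1$. With (\ref{eq:big}), this completes the proof.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}

Fix a flat-rate equilibrium and put $\varphi\triangleq4(4n)^d\,\pf$. We first show that a flat-rate provider can always profit from a large group of sensitive, high-paying users.

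\begin{lemma}\label{lem:secure}
Consider a user equilibrium for any classes of total capacity $n$. If a set of users of volume $M$ all pay at least $p$ and have sensitivity at least $\theta$, then $M\cdot\min\{p,\ \theta g(M)\}\le\varphi$.
\end{lemma}

\begin{proof}
Assume $M>0$ and put $k=M/(4n)$. Classes with load below $2k$ hold a volume of at most $M/2$. So a subset $U$ of volume at least $M/2$ consists of types $(V,\theta')$ with $\theta'\ge\theta$ and $V\ge p+\theta'g(2k)$.

In the flat-rate game, let a provider charge $q=\min\{p,\theta g(k)\}$ against arbitrary rival prices. Suppose that its load is below $k$. Then it offers each user in $U$ a cost below
\[
q+\theta'g(k)\le\min\{V,\ \theta'g(2k)\}.
\]
So all of $U$ is served in classes with load below $2k$. These hold less than $2kn=M/2$, a contradiction. Each provider can therefore secure $qk$. Thus $\pf\ge qM/4$, and (\ref{eq:reg}) gives the claim.
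\end{proof}

Now fix a PMP equilibrium with prices $p_1>\dots>p_m$. Let $N_j$ be the volume of users who pay at least $p_j$, and let $T_j$ be their total payment. Then $T_0=0$, $T_m=\pi$ and $T_j-T_{j-1}\le p_jN_j$. For $c\in(0,1)$ to be chosen, put
\[
\eta\triangleq\frac1{8m},\qquad \psi\triangleq\frac{\varphi}{\eta}\Big(\frac{2}{c\eta}\Big)^d .
\]

\begin{lemma}\label{lem:entry}
If $p_jN_j>3\psi$, there is a price $p'\in(\frac23p_j,p_j)$ with the following property. Add a class of price $p'$ and capacity $c$, leaving all other classes unchanged. Let $E$ be its volume, and let $D$ be the volume lost by the classes priced below $p_j$. Then
\[
p'E-p_jD/n\ \ge\ (1-\eta)p_jN_j-2\psi .
\]
\end{lemma}

\begin{proof}
Write $p=p_j$ and $N=N_j$. Choose $\theta$ so that, among the users paying at least $p$, a volume of at least $\eta N$ has sensitivity at least $\theta$ and a volume of at least $(1-\eta)N$ has sensitivity at most $\theta$. Put $\Delta=\theta g(2N/c)$. Lemma~\ref{lem:secure} with $M=\eta N$, together with (\ref{eq:reg}), gives $N\min\{p,\Delta\}\le\psi$. Hence $\Delta N\le\psi$ and $\Delta<p/3$. Take $p'=p-\Delta$.

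Suppose that $E\ge2N$. By Lemma~\ref{lem:basic}(iv), $D\le E$. So $p'E-pD/n\ge(p/2-\Delta)E\ge pN-2\psi$.

Suppose that $E<2N$. The new class then costs less than $p$ for every sensitivity up to $\theta$. Let $\mathcal B$ be the set of old classes priced below $p$ whose load falls. Consider the former users of $\mathcal B$, together with the users of sensitivity at most $\theta$ who paid at least $p$. By Lemma~\ref{lem:basic}(ii), they all have sensitivity at most $\theta$. They are strictly better off and now have cost below $p$. So they are in $\mathcal B$ or in the new class. Hence $E\ge(1-\eta)N+D$, and $p'E-pD/n\ge(1-\eta)p'N\ge(1-\eta)pN-\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We will establish inequalities of the form
\begin{equation}\label{eq:key}
(1-\eta)\,p_jN_j\le T_j/n+b .
\end{equation}
Such an inequality implies $T_j\le(T_{j-1}+b)/(\alpha-\eta)$. Note that $(\alpha-\eta)^{-m}\le2\gamma^m$. If $p_jN_j\le3\psi$, then (\ref{eq:key}) holds with $b=3\psi$. Otherwise a provider opens the class of Lemma~\ref{lem:entry}, which we call the {\em entering class}. It must then give up capacity $c$ elsewhere.

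{\sf Step 1: General equilibria.} Let $\pi_i$ be the profit of provider $i$, and let $\ell_i\ge0$ be the revenue that its old classes lose when the entering class is added. Then $\sum_i\ell_i\le T_j+p_jD$. Provider $i$ can open the entering class and shrink its old classes by the factor $1-c$. Shrinking lowers no load, so equilibrium requires $p'E\le\ell_i+c\pi_i$.

Averaging over $i$ gives (\ref{eq:key}) for all $j$, with $b=3\psi+c\pi/n$. Hence $\pi\le2m\gamma^m(3\psi+c\pi/n)$. With $c=1/(2m\gamma^m)$ we obtain
\[
\pi\le12m\gamma^m\psi\le(nm)^{O(1)}\gamma^{(d+1)m}\,\pf .
\]

{\sf Step 2: Freeing capacity in a symmetric equilibrium.} Take $c=1/(2m)$. There is a class $l$ in which each provider has capacity at least $2c$. We prove (\ref{eq:key}) with $b=4\psi$ whenever $p_j\le p_l$ or $p_j\ge\frac32p_l$.

After opening the entering class, and before giving up capacity, a provider earns at least
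\begin{equation}\label{eq:phantom}
\pi/n+p'E-(T_j+p_jD)/n .
\end{equation}
This count ignores all its revenue at prices of $p_j$ or more. If $p_j\le p_l$, it can remove capacity $c$ from class $l$ and still earn (\ref{eq:phantom}). So (\ref{eq:key}) follows from Lemma~\ref{lem:entry}.

Let $p_j\ge\frac32p_l$, so that $p'>p_l$. It suffices to show that the provider can give up capacity $c$ at a loss of at most $2\psi$. All comparisons below are with the state in which the entering class has been added. Let $k$ be the load of class $l$ in that state, and put $M=2ck$. If $p_lM\le\psi$, removing capacity $c$ from class $l$ loses at most $p_lck\le\psi$. So assume $p_lM>\psi$.

The provider removes capacity $2c$ from class $l$ and opens a further class of capacity $c$ at a price $q\in[0,p_l]$. The total capacity is again $n$. Let $E(q)$ be the volume of this class and $k(q)$ the load of class $l$. Let $D(q)$ be the total volume lost by those old classes priced below $p_l$ whose load falls. The function
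\[
h(q)\triangleq E(q)-M-D(q)/2
\]
is continuous. By Lemma~\ref{lem:basic}(iv), $E(q)\ge D(q)$ always, and $E(q)\ge M+D(q)$ if $k(q)<k$.

Suppose that $h(q)<0$. Then $k(q)\ge k$ and $E(q)<2M$. Class $l$ still has capacity at least $2c$, so it holds a volume of at least $M$. Its users weakly prefer it to a class of price $q$ and load below $4k$. Their sensitivities are therefore at least $(p_l-q)/g(4k)$. Lemma~\ref{lem:secure} and $g(4k)\le(2/c)^dg(M)$ give
\begin{equation}\label{eq:cut}
(p_l-q)M\le(2/c)^d\varphi\le\psi .
\end{equation}

As $p_lM>\psi$, it follows that $h(0)\ge0$. The provider chooses the largest $q^*\in[0,p_l]$ with $h(q^*)\ge0$. If $q^*<p_l$, letting $q$ decrease to $q^*$ gives $k(q^*)\ge k$ and $(p_l-q^*)E(q^*)\le2\psi$. If $q^*=p_l$, the second inequality is trivial and the first follows from Lemma~\ref{lem:basic}(iii).

By Lemma~\ref{lem:basic}(v), no class dearer than $l$ loses revenue, and this includes the entering class. The provider loses at most $p_lM$ in class $l$. It owns a share $1/n\le1/2$ of the cheaper old classes, so it loses at most $p_lD(q^*)/2$ in them. Its net loss is at most
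\[
p_l\big(M+D(q^*)/2\big)-q^*E(q^*)\le(p_l-q^*)E(q^*)\le2\psi .
\]

{\sf Step 3: The remaining prices.} Let $s$ be the last index with $p_s\ge\frac32p_l$, or $s=0$ if there is none. By (\ref{eq:key}) for $j=l$,
\[
T_l-T_s\le\tfrac32\,p_lN_l\le\tfrac32\cdot\tfrac87\,(T_l/2+b),
\]
so $T_l\le7T_s+12b$. We use this to pass from $s$ to $l$, and (\ref{eq:key}) for $j\le s$ and $j>l$. This gives $\pi=O(m\gamma^m\psi)\le(nm)^{O(1)}\gamma^m\,\pf$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:welfare}}

\begin{proof}
Fix $n$ and let $m\to\infty$. Constants may now depend on $n$. The first market is market (a) for the ladder of Sec.~\ref{app:lower}. The second market adds, for each $i=1,\dots,m$, a volume $2^{i-2}M_m$ of users with sensitivity $\theta_m$ and value $2^{-i}u_m$. It satisfies condition (b) of Theorem~\ref{thm:ladder}.

In both markets $\Mt\le(m+2^{m-1})(2m)^{m-1}M_1\le WM_1$. So the additional users are light, and (\ref{eq:small}) holds. Put $J\triangleq M_mu_m$. By (\ref{eq:big}), (\ref{eq:small}) and Lemma~\ref{lem:bertrand}, each of $\bar V\Mh$, $\xi\Mt$ and $\pf$ is $o(J)$. Also $S^*\ge M_mp_m\ge J/2$. Thus $\pf=o(S^*)$.

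{\sf Step 1: Welfare under flat rates.} In either market, the lowest value $v$ belongs to a group of light users of volume at least $J/(4v)$. Hence $\xi=o(v)$. A provider charging $v/2$ wins this whole group, and earns at least $J/8$, whenever all its rivals charge at least $3v/4$. In equilibrium that event must have probability $o(1)$.

Outside that event, some price is below $3v/4$ and every light user is served. The welfare is then at least the total value of the light users minus $\xi\Mt$. This is at least $S^*-\bar V\Mh-\xi\Mt$. So the expected welfare is $(1-o(1))S^*$.

{\sf Step 2: The first market.} A user of type $j$ who is served at load $\rho$ contributes $u_j-\theta_jg(\rho)\le F_j+1/\rho$ to welfare. Summing over any assignment gives $S^*\le\sum_jM_jF_j+n=\pi$. Hence $\pi=S^*$.

{\sf Step 3: The second market.} In the ladder equilibrium every user has utility zero, so the welfare is $\sum_jM_jp_j$. The terms with $j<L$ sum to $o(J)$ by (\ref{eq:small}). For large $m$, the remaining terms grow by a factor of at least $\sqrt\gamma$ per step, by (\ref{eq:growth}). So the welfare is $O(J)$. The additional users have total value $mJ/4$, and serving them in one class shows that $S^*\ge mJ/4-\xi\Mt$. The equilibrium welfare is therefore $O(S^*/m)$.
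\end{proof}

\end{document}
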